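# Hawkes Processes without Event Detection: Blind Identification from Raw Signals and its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes processes are fitted to lists of event times. In electrophysiology no such list is recorded. Sensors measure a noisy superposition of unknown waveforms, one per event, and the events must be extracted before any kernel is fitted. Extraction is impossible when single waveforms are much weaker than the noise. We show that it is also unnecessary. Consider a multivariate Hawkes process with arbitrary finite-support kernels, observed through an unknown convolutional dictionary of full column rank, then band-pass filtered, sampled, and corrupted by Gaussian noise of unknown spectrum. The third-order cumulants of the recording determine the number of event types, the directed excitation graph, and every kernel up to one scale and one time origin per type. We describe the remaining ambiguity exactly. With the noise covariance or the fourth-order cumulants, the whole model is determined up to labels and time origins. At noise level $\sigma$, a least-squares fit to precomputed moments succeeds from a recording of length of order $\sigma^6$, and has error $O(\sigma^3/\sqrt T)$ in regular parametric families. No method can improve the exponent 6.

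## 1 Introduction

Multivariate Hawkes processes (Hawkes, 1971) describe streams of events that trigger one another. Their kernels say which stream excites which, how strongly, and after what latency. When event times are observed, the kernels are determined by first- and second-order statistics (Bacry & Muzy, 2016). The FaDIn solver of Staerman et al. (2023) fits general finite-support kernels from precomputed pair counts.

FaDIn and its predecessor DriPP (Allain et al., 2022) were motivated by magneto- and electroencephalography (M/EEG), where the data are continuous signals. Both rely on convolutional dictionary learning (Jas et al., 2017; Dupré la Tour et al., 2018) to find recurring waveforms, called *atoms*, and their activation times. These times are then treated as observed. This restricts the analysis to responses that can be seen one at a time. In white noise of level $\sigma$, adding one event changes the law of the data by $O(1/\sigma)$ in total variation, even if the atoms and all other events are known.

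Can the kernels be learned from the signal itself? There is reason for doubt. An event that tends to be followed by another looks, on average, like a single event with a longer waveform. At second order this confusion is total: with a suitable dictionary, any network has the same covariance as independent Poisson streams.

Earlier work covers neighbouring problems. Cumulants of Hawkes processes were computed by Jovanović et al. (2015) and used to estimate integrated kernels by Achab et al. (2018). Corrupted event lists have been studied under clock offsets and random translations (Trouleau et al., 2019; 2021) and under spurious events (Bonnet et al., 2024; Loison et al., 2025). Ren et al. (2026) study latent Hawkes processes under an instantaneous mixing map, with genericity conditions. Blind deconvolution by higher-order spectra is classical for independent, identically distributed inputs (Lii & Rosenblatt, 1982), as is the separation of mutually independent sources (Yellin & Weinstein, 1994). The idea of bypassing detection with third-order moments comes from multi-target detection (Bendory et al., 2019; Lan et al., 2020). Its sample complexity has been studied by Balanov et al. (2025) and Abraham et al. (2025), and the exponent 6 is familiar from multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020). To our knowledge, no previous result separates unknown waveforms from an unknown excitation network.

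This paper does so. We first characterize all pairs of models with the same third-order cumulants. No smoothness, parametric form, sparsity or genericity is required of the kernels. We then give an estimator that, like FaDIn, reads the data only through precomputed statistics. Finally, we prove that its dependence on the noise level is optimal.

## 2 Blind inference for Hawkes processes

We describe the observation model, state what it identifies, and quantify the effect of the noise. Proofs are in Appendix A.

### 2.1 Hawkes processes observed through a dictionary

Write $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$, and let $^*$ denote the conjugate transpose. Let $N=(N^1,\dots,N^K)$ be the stationary Hawkes process with intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^K\int_{-\infty}^{t-}\phi_{ij}(t-s)\,dN^j_s .$$
The baselines $\mu_i$ are positive. The kernels $\phi_{ij}$ are nonnegative, integrable and supported in a bounded interval $[0,W]$, and the matrix $\int\phi$ has spectral radius less than one. Set
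$$F=\hat\phi,\qquad R=(I-F)^{-1},\qquad \Lambda=R(0)\mu,\qquad S=R\Lambda R^* .$$
Here $\Lambda$ is the vector of mean rates, read as a diagonal matrix in matrix products.

Each event of type $k$ emits an atom $D_k:\mathbb R\to\mathbb R^P$, integrable and compactly supported. The signal on the $P$ sensors is
$$X(t)=\sum_{k=1}^K\int D_k(t-s)\,dN^k_s .$$
We assume that the $P\times K$ matrix $\hat D(\omega)$ **has rank $K$ for at least one real $\omega$**. A *model* is a triple $\theta=(\mu,\phi,D)$ with these properties.

**Acquisition.** The recording consists of $G=T/\Delta$ samples
$$Y_n=V_n+Z_n,\qquad V_n=(\zeta*X)(n\Delta),\qquad n=1,\dots,G. \tag{1}$$
The stepsize $\Delta>0$ is arbitrary and fixed. The known band-pass filter $\zeta$ is a real Schwartz function. Its transform vanishes at $0$, has compact support in $(-\pi/\Delta,\pi/\Delta)$, and is nonzero at some $\omega_0$ and at $2\omega_0$. The noise $Z$ is a centered stationary Gaussian sequence, independent of $N$. It may be correlated across time and sensors. We say that it has *level at most $\sigma$* if $\sum_n\|\mathrm{Cov}(Z_0,Z_n)\|\le\sigma^2$ in operator norm.

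**Equivalent models.** An atom has no intrinsic time origin. Delaying every event of type $k$ by $\tau_k$ and advancing its atom by the same amount leaves $X$ unchanged. We therefore call $\theta$ and $\theta'$ *equivalent* if $K=K'$ and, after relabeling the types, there is $\tau\in\mathbb R^K$ with
$$\mu'=\mu,\qquad \phi'_{ij}=\phi_{ij}(\cdot-\tau_i+\tau_j),\qquad D'_k=D_k(\cdot+\tau_k). \tag{2}$$

### 2.2 Identification

**Theorem 2.1.** *Let $\theta,\theta'$ be two models, with possibly different numbers of types and different noises, and let $Y,Y'$ be the stationary sequences (1).*

*(i) $Y$ and $Y'$ have the same third-order cumulants if and only if $K=K'$ and, after relabeling, there are $c_k>0$ and $\tau_k\in\mathbb R$ such that*
$$\phi'_{ij}=\frac{c_i}{c_j}\,\phi_{ij}(\cdot-\tau_i+\tau_j),\qquad \Lambda'_k=c_k^{3/2}\Lambda_k,\qquad \hat D'=\hat D\,R\,\mathrm{diag}(\sqrt{c_k})\,R^{-1}M^{-1}, \tag{3}$$
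*where $M(\omega)=\mathrm{diag}(c_ke^{-\mathrm i\tau_k\omega})$.*

*(ii) If, in addition, $V$ and $V'$ have the same covariances, or $Y$ and $Y'$ have the same fourth-order cumulants, then $\theta$ and $\theta'$ are equivalent.*

Thus third-order cumulants alone determine the directed graph, all self-excitation kernels, the shape of every cross-kernel, and the spectral radius of $\int\phi$. More precisely, they determine the *balanced kernels*
$$\psi_{ij}=(\Lambda_j/\Lambda_i)^{2/3}\phi_{ij}$$
up to labels and time origins. By (ii), the law of $Y$ determines $\theta$ up to equivalence even when the noise spectrum is unknown.

The proof uses the following trilinear form on $\mathbb C^K$. For $\omega_1+\omega_2+\omega_3=0$, put $y_l=F(\omega_l)x_l$ and $w_m=\Lambda_m^{-2}$, and define, with componentwise products,
$$\Gamma_{\omega_1,\omega_2,\omega_3}[x_1,x_2,x_3]=\sum_{m=1}^Kw_m\big(x_1x_2x_3-x_1y_2y_3-y_1x_2y_3-y_1y_2x_3+2y_1y_2y_3\big)_m . \tag{4}$$
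The bispectrum of $X$ is this form after an unknown change of coordinates at each frequency. We remove that freedom in two stages. At large real frequencies $\Gamma$ becomes diagonal, which fixes the coordinates up to labels, scales and time origins. At large imaginary frequencies it is dominated by the longest latencies, which reveal the rows of $\phi$.

### 2.3 Impact of the noise

**Loss and precomputations.** Fix a maximal lag $L$ with $G\ge2L$. For $0\le k,l\le L$, compute
$$\frac1{G-L}\sum_{n=1}^{G-L}Y_n\otimes Y_{n+k}\otimes Y_{n+l}.$$
If the noise covariance is known, compute also the averages of $Y_n\otimes Y_{n+k}-\mathbb E[Z_0\otimes Z_k]$. Collect these quantities in a vector $\widehat{\mathbf m}$. Its expectation $\mathbf m_L(\theta)$ consists of cumulants of $V$. It does not depend on the noise and is given by formula (7) below. We take $\hat\theta$ to be a measurable global minimizer of
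$$\mathcal L(\theta)=\|\widehat{\mathbf m}-\mathbf m_L(\theta)\|^2$$
over a class $\mathcal M$. The precomputation costs $O(P^3L^2G)$. Afterwards, evaluating the loss has a cost independent of $T$.

The class $\mathcal M$ is any set of models with a common $K$ and supports in a common bounded interval that is compact for the norm $|\mu|+\|\phi\|_1+\|D\|_1$. It may be infinite-dimensional. Let $d(\theta,\theta')$ be the infimum, over relabelings and $\tau$, of the norm of the difference between the two sides of (2). Let $d_3(\theta,\theta')$ be the same infimum of $\sum_{i,j}\|\psi'_{ij}-\psi_{ij}(\cdot-\tau_i+\tau_j)\|_1$.

**Parametric families.** Let $\mathcal M=\{\theta(\eta):\eta\in\Theta\}$, where $\Theta$ is a compact convex subset of a Euclidean space and $\eta\mapsto\theta(\eta)$ is $C^1$ near $\Theta$ for the norm above. We call the family *regular* if the following hold on $\Theta$.

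- **(R1)** Distinct parameters give inequivalent models.
- **(R2)** No derivative in a nonzero direction is an infinitesimal version of (2), that is, satisfies $\dot\mu=0$, $\dot\phi_{ij}=-(\tau_i-\tau_j)\partial_t\phi_{ij}$ and $\dot D_k=\tau_k\partial_tD_k$ as distributions, for some $\tau$.
- **(R3)** Every cross-kernel that is absolutely continuous on $(0,\infty)$ is absolutely continuous on $\mathbb R$.

The first two conditions say that the parametrization is not redundant. The third holds for the three kernels used by Staerman et al. (2023). The Raised Cosine is absolutely continuous, while the Truncated Gaussian and Truncated Exponential jump at $W$.

**Theorem 2.2.** *In the following statements, $L$ and $C$ depend only on $\mathcal M,\zeta,\Delta$ and, in (i) and (ii), on $\varepsilon$. The bounds hold for every true model in $\mathcal M$, every noise of level at most $\sigma$ with $\sigma\ge1$, and every $G\ge2L$.*

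*(i) If the noise covariance is unknown, then for every $\varepsilon>0$ there are $L,C$ such that $\mathbb P(d_3(\theta,\hat\theta)\ge\varepsilon)\le C\sigma^6/T$.*

*(ii) If it is known, the same holds with $d$ in place of $d_3$.*

*(iii) If it is known and $\mathcal M$ is a regular parametric family, there are $L,C$ such that $\mathbb E|\hat\eta-\eta|^2\le C\sigma^6/T$.*

The next result shows that shorter recordings are statistically indistinguishable from Gaussian ones. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

**Theorem 2.3.** *Fix a model, and let $Z$ be white with covariance $\sigma^2I$. Let $\mathcal N$ be the Gaussian law with the same mean and covariance as $(Y_1,\dots,Y_G)$. There is $C$, independent of $T$ and $\sigma$, such that*
$$H^2\big(\mathrm{Law}(Y_1,\dots,Y_G),\mathcal N\big)\le CT/\sigma^6. \tag{5}$$
*Consequently, in each of the following problems, the two error probabilities of any test sum to at least $1-C'\sqrt T/\sigma^3$.*

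*(i) Unknown noise of level at most $\sigma$, with $\sigma$ large: testing between any two fixed models, even with the same dictionary.*

*(ii) Known white noise: testing between any two networks $(\mu,\phi)$ and $(\mu',\phi')$ on $K$ types, with dictionaries $\hat D=\hat g\,\Lambda^{-1/2}(I-F)$ and $\hat D'=\hat g\,\Lambda'^{-1/2}(I-F')$, where $g$ is any admissible dictionary.*

The recording length needed for a fixed accuracy is therefore of order exactly $\sigma^6$. With unknown noise, this holds for every pair of models with $d_3>0$. With known noise, it holds in the worst case over dictionaries. The power of $\sigma$ in Theorem 2.2(iii) cannot be lowered in general either. Indeed, for $K=P=1$ and a nonzero subcritical kernel $\phi_0$, the family
$$\mu=1-\eta\|\phi_0\|_1,\qquad \phi=\eta\phi_0,\qquad D=g-\eta\,g*\phi_0,\qquad \eta\in[0,1],$$
is regular, and its endpoints fall under Theorem 2.3(ii).

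## 3 Application to MEG data

We spell out what these results mean for the usual M/EEG model.

**Rank-one atoms.** Dupré la Tour et al. (2018) use atoms $D_k(t)=u_kv_k(t)$, with a spatial pattern $u_k\in\mathbb R^P$ and a nonzero waveform $v_k$. Our rank condition then says exactly that the spatial patterns are linearly independent. The waveforms may coincide, and their occurrences may overlap freely.

**Latencies.** Let $p_k=\int t|D_k(t)|dt\big/\int|D_k(t)|dt$ be the center of atom $k$. The function $\phi_{ij}(\cdot-p_i+p_j)$ describes the delay between the center of a waveform and the centers of those it triggers. It is invariant under (2), so Theorem 2.1(ii) identifies it exactly, whatever the sampling step.

**Stimuli.** Suppose that stimuli arrive as a Poisson process and are recorded as pulses on a separate trigger channel. They form one more event type, with no parents, and the rank condition is preserved. The full distribution of the latency between a stimulus and each response it triggers is then identified, even if no individual response is detectable.

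## 4 Discussion

Waveform shape and excitation cannot in general be told apart at second order. Under a rank condition on the dictionary, third-order statistics always separate them, up to the explicit transformations (3). Event detection is therefore not a prerequisite for learning a Hawkes network, and the required recording length grows as the sixth power of the noise level.

The results have limits. The rank condition requires $K\le P$. Events of one type have a common amplitude, and deterministic stimulus schedules are not covered. The loss is non-convex, and our guarantees concern its global minimizer. The constants in Theorem 2.2 come from compactness and may be large for narrow pass bands or rich classes. We have not evaluated the estimator numerically.

## A Technical details

We use the cluster representation of Hawkes & Oakes (1974). Immigrants of type $j$ arrive as a Poisson process of rate $\mu_j$. Each event of type $j$ at time $t$ independently has children of type $i$ according to a Poisson process of intensity $\phi_{ij}(\cdot-t)$. By subcriticality, cluster sizes have an exponential moment.

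The functions $F$ and $\hat D$ are entire. The matrix $I-F(\omega)$ is invertible for real $\omega$, because $|F(\omega)|\le F(0)$ entrywise. By the Riemann–Lebesgue lemma, $F(\omega)\to0$ as $|\omega|\to\infty$.

### A.1 Cumulants of the recording

The first lemma rewrites the known cumulant expansion (Jovanović et al., 2015) in the form we need.

**Lemma A.1.** *For $r\ge2$ there are $r$-linear forms $B^{(r)}_{\boldsymbol\omega}$, real-analytic on the hyperplane $\omega_1+\dots+\omega_r=0$, such that for Schwartz functions $h_l:\mathbb R\to\mathbb R^K$, with $N(h)=\sum_k\int h_k\,dN^k$,*
$$\mathrm{cum}\big(N(h_1),\dots,N(h_r)\big)=\frac1{(2\pi)^{r-1}}\int B^{(r)}_{\boldsymbol\omega}[\hat h_1(\omega_1),\dots,\hat h_r(\omega_r)]\,d\omega_1\cdots d\omega_{r-1}.$$
*They satisfy*
$$B^{(2)}_{-\omega,\omega}[x_1,x_2]=x_1^\top S(\omega)x_2,\qquad B^{(3)}_{\boldsymbol\omega}[x_1,x_2,x_3]=\Gamma_{\boldsymbol\omega}[S(\omega_1)x_1,S(\omega_2)x_2,S(\omega_3)x_3].$$
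*If every nonempty proper subsum of the $\omega_l$ tends to infinity in modulus, then $B^{(r)}_{\boldsymbol\omega}[x_1,\dots,x_r]\to\sum_m\Lambda_m(x_1\cdots x_r)_m$.*

*Proof.* Identify convolution operators with their Fourier multipliers, and write $\langle f,g\rangle=\sum_k\int f_kg_k$. For small $s$, let $1+v_j(t)$ be the expectation of $\exp(s\sum h)$, where the sum runs over the cluster of a type-$j$ immigrant at time $t$. The exponential formula for Poisson processes gives
$$\log\mathbb Ee^{sN(h)}=\langle\mu,v\rangle,\qquad \log(1+v)=sh+F^*v .$$
The function $v$ is analytic in $s$ with values in $L^1\cap L^\infty$, since cluster sizes have an exponential moment. The second equation reads
$$v=R^*\big(sh+v^2/2-v^3/3+\cdots\big).$$
Write $v=\sum_rs^rv_r$ and $a=R^*h$. Then $v_1=a$, $v_2=R^*(a^2)/2$ and $v_3=R^*(av_2-a^3/3)$. The $r$-th cumulant is $\kappa_r=r!\langle\mu,v_r\rangle$, and $\langle\mu,R^*f\rangle=\langle\Lambda,f\rangle$. Hence
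$$\kappa_2=\langle\Lambda,a^2\rangle,\qquad \kappa_3=3\langle R(\Lambda a),a^2\rangle-2\langle\Lambda,a^3\rangle .$$
Put $x=R(\Lambda a)=Sh$ and $y=Fx$, so that $\Lambda a=x-y$. Then
$$\kappa_3=\langle w,(x-y)^2(x+2y)\rangle=\langle w,\,x^3-3xy^2+2y^3\rangle ,$$
which polarizes to (4).

For general $r$, the recursion expresses $\kappa_r$ as the pairing of $\Lambda$ with a finite sum of nested products. Each occurrence of $R^*$ acts on a product involving fewer than $r$ copies of $h$. So $B^{(r)}$ is a polynomial in the entries of $R^*$, evaluated at nonempty proper subsums of the frequencies. This gives analyticity. In the stated limit all these matrices tend to $I$. The recursion then becomes that of $v=e^{sh}-1$, which gives $\langle\Lambda,h^r\rangle$. ∎

The corresponding forms for $X$ are $b^{(r)}_{\boldsymbol\omega}[v_1,\dots,v_r]=B^{(r)}_{\boldsymbol\omega}[\hat D(\omega_1)^*v_1,\dots,\hat D(\omega_r)^*v_r]$. With $A=S\hat D^*$, the spectrum of $X$ is $A^*S^{-1}A$ and its bispectrum is
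$$b^{(3)}_{\boldsymbol\omega}[v_1,v_2,v_3]=\Gamma_{\boldsymbol\omega}[A(\omega_1)v_1,A(\omega_2)v_2,A(\omega_3)v_3]. \tag{6}$$
The sequence $V$ is centered, since $\hat\zeta(0)=0$. Its cumulants at sensors $p_1,\dots,p_r$ are
$$\mathrm{cum}(V_{n_1,p_1},\dots,V_{n_r,p_r})=\frac1{(2\pi)^{r-1}}\int b^{(r)}_{\boldsymbol\omega}[e_{p_1},\dots,e_{p_r}]\prod_{l=1}^r\hat\zeta(-\omega_l)e^{-\mathrm i\omega_ln_l\Delta}\,d\omega_1\cdots d\omega_{r-1}. \tag{7}$$
For $r\ge3$ these are also the cumulants of $Y$.

**Lemma A.2.** *For $r\in\{2,3,4\}$, the cumulants (7) determine $b^{(r)}$. If their derivatives along a $C^1$ family of models all vanish, so does the derivative of $b^{(r)}$.*

*Proof.* Take $n_r=0$. The function $b^{(r)}\prod_l\hat\zeta(-\omega_l)$ is continuous and supported in $(-\pi/\Delta,\pi/\Delta)^{r-1}$, and (7) lists its Fourier coefficients. The product of filters is nonzero near $(\omega_0,-\omega_0)$, $(\omega_0,\omega_0,-2\omega_0)$ and $(\omega_0,-\omega_0,\omega_0,-\omega_0)$ respectively. Thus $b^{(r)}$ is determined on an open set, and everywhere by analyticity. The derivative of $b^{(r)}$ is also analytic, because $\dot\phi$ and $\dot D$ are compactly supported. The same argument applies to it. ∎

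### A.2 Proof of Theorem 2.1

We begin with the argument at imaginary frequencies. Note that the kernels $\tilde\phi$ below may charge negative times.

**Lemma A.3.** *Let $\phi,\phi'$ be matrices of nonnegative integrable kernels with compact support in $[0,\infty)$. Let*
$$\tilde\phi_{jk}=(c_k/c_j)\,\phi'_{jk}(\cdot+\tau_j-\tau_k),\qquad c_k>0,\ \tau_k\in\mathbb R.$$
*If $\phi$ and $\tilde\phi$ give the same forms (4), with the same positive weights $w$, then $\phi=\tilde\phi$.*

*Proof.* The $m$-th summand of (4) involves only row $m$ of the kernel matrix. We may therefore replace by zero every row on which $\phi$ and $\tilde\phi$ agree, and do the same in $\phi'$. The hypotheses are preserved. Suppose that $\phi\ne\tilde\phi$. We will find a nonzero row on which they agree, which is a contradiction.

Let $f_{jk}(z)=\int\phi_{jk}(t)e^{-zt}dt$, and define $\tilde f,f'$ likewise. By analytic continuation, the equality of the forms holds for all complex $z_l=\mathrm i\omega_l$ with sum zero. Row $m$ contributes to $\Gamma[e_a,e_j,e_k]$ the amount $w_m$ times
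$$\delta_{ma}\delta_{mj}\delta_{mk}-\delta_{mj}f_{ma}(z_1)f_{mk}(z_3)-\delta_{mk}f_{ma}(z_1)f_{mj}(z_2)+\big(2f_{ma}(z_1)-\delta_{ma}\big)f_{mj}(z_2)f_{mk}(z_3). \tag{8}$$
The first term is the same for both matrices and cancels.

*Choice of a dominant pair.* For $s>0$, attach to each pair $(j,k)$ the nonnegative numbers
$$f_{jk}(-s),\qquad f_{kj}(s),\qquad f_{mj}(s)f_{mk}(-s)\quad(1\le m\le K),$$
and their analogues for $\tilde f$. Let $\Xi(s)>0$ be the largest of all these numbers, over all pairs. Along a sequence $s\to\infty$, a fixed pair $(j,k)$ attains the maximum, and its numbers divided by $\Xi(s)$ converge. Call the limits $\alpha,\beta,\gamma_m$ and $\tilde\alpha,\tilde\beta,\tilde\gamma_m$. At least one equals 1.

We have $\gamma_m=0$, because $f_{mj}(s)\to0$ and $f_{mk}(-s)\le\Xi(s)$. We also have $\beta=0$. This is clear if $\phi=0$. Otherwise $\Xi(s)\ge\max_{m,l}\int\phi_{ml}>0$, while $f_{kj}(s)\to0$.

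*The limit equation.* Let $u_{mk}$ be the right endpoint of the essential support of $\phi_{mk}$, with $u_{mk}=0$ for a zero kernel. Define $\tilde u_{mk}$ likewise. For a nonzero kernel, the probability density proportional to $e^{st}\phi_{mk}(t)$ concentrates at $u_{mk}$. Therefore
$$f_{mk}(-s-\mathrm i\omega)/f_{mk}(-s)\to e^{\mathrm i\omega u_{mk}},$$
and the same holds for $\tilde f$. Put $(z_1,z_2,z_3)=(\mathrm i\omega,s,-s-\mathrm i\omega)$ in (8), divide by $\Xi(s)$ and pass to the limit. For all $a$ and all real $\omega$,
$$w_j\alpha e^{\mathrm i\omega u_{jk}}F_{ja}(\omega)=w_j\tilde\alpha e^{\mathrm i\omega\tilde u_{jk}}\tilde F_{ja}(\omega)+w_k\tilde\beta\tilde F_{ka}(\omega)-\sum_mw_m\tilde\gamma_me^{\mathrm i\omega\tilde u_{mk}}\big(2\tilde F_{ma}(\omega)-\delta_{ma}\big).$$
As $\omega\to\infty$, every term tends to zero except $w_a\tilde\gamma_ae^{\mathrm i\omega\tilde u_{ak}}$. So $\tilde\gamma_a=0$ for all $a$. Write $u=u_{jk}$ and $\tilde u=\tilde u_{jk}$. By Fourier uniqueness, for all $a$ and almost all $t$,
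$$w_j\alpha\,\phi_{ja}(t+u)=w_j\tilde\alpha\,\tilde\phi_{ja}(t+\tilde u)+w_k\tilde\beta\,\tilde\phi_{ka}(t). \tag{9}$$

*Conclusion.* If $\tilde\alpha>0$ then $\tilde\phi_{jk}\neq0$, and if $\tilde\beta>0$ then $\tilde\phi_{kj}\ne0$. All terms in (9) are nonnegative. So $\alpha=0$ would force $\tilde\alpha=\tilde\beta=0$, which is impossible. Hence $\alpha>0$ and $\phi_{jk}\ne0$.

Take $a=k$ in (9). The self-kernel $\tilde\phi_{kk}=\phi'_{kk}$ vanishes for $t<0$, and the other two terms vanish for $t>0$. Thus
$$\alpha\,\phi_{jk}(\cdot+u)=\tilde\alpha\,\tilde\phi_{jk}(\cdot+\tilde u). \tag{10}$$
In particular $\tilde\alpha>0$ and $\phi'_{jk}\ne0$. The shifts cancel in the ratio
$$\frac{\tilde f_{kj}(s)}{\tilde f_{jk}(-s)}=\frac{c_j^2}{c_k^2}\,\frac{f'_{kj}(s)}{f'_{jk}(-s)}\longrightarrow0,$$
so $\tilde\beta=0$. By (10), $\tilde f_{jk}(-s)/f_{jk}(-s)=(\alpha/\tilde\alpha)e^{s(\tilde u-u)}$. By definition this ratio tends to $\tilde\alpha/\alpha$. Hence $u=\tilde u$ and $\alpha=\tilde\alpha$. Now (9) says that the nonzero row $j$ of $\phi$ equals row $j$ of $\tilde\phi$. ∎

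We turn to part (i). Suppose that the third-order cumulants agree, so that $b^{(3)}=b'^{(3)}$ by Lemma A.2. By the rank condition and analyticity, $A(\omega)$ and $A'(\omega)$ are surjective outside a closed discrete symmetric set $\mathcal E$. Below, $\xi\to+\infty$ through values for which all frequencies involved avoid $\mathcal E$. Every term of (4) except the first contains $y_2$ or $y_3$. So for fixed $\omega$ and $x$, as matrices,
$$\Gamma_{\omega,\xi,-\omega-\xi}[x,\cdot,\cdot]\longrightarrow\mathrm{diag}(w_mx_m). \tag{11}$$

**Step 1: a change of coordinates.** Let $\omega\notin\mathcal E$. By (6) and (11), $A(\omega)v=0$ if and only if $b^{(3)}_{\omega,\xi,-\omega-\xi}[v,\cdot,\cdot]=0$ for all $\xi$. Thus $\ker A(\omega)=\ker A'(\omega)$. It follows that $K=K'$ and $A'=MA$, where $M=A'A^*(AA^*)^{-1}$ is invertible. The entries of $M$ are quotients of real-analytic functions, and $M(-\omega)=\overline{M(\omega)}$. By surjectivity,
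$$\Gamma_{\boldsymbol\omega}[x_1,x_2,x_3]=\Gamma'_{\boldsymbol\omega}[M(\omega_1)x_1,M(\omega_2)x_2,M(\omega_3)x_3]. \tag{12}$$

**Step 2: $M$ is diagonal after relabeling.** Fix $\omega$ and $x_1=x$ in (12), and take determinants:
$$\det\Gamma_{\omega,\xi,-\omega-\xi}[x,\cdot,\cdot]=\det M(\xi)\,\det M(-\omega-\xi)\,\det\Gamma'_{\omega,\xi,-\omega-\xi}[M(\omega)x,\cdot,\cdot].$$
Choose $x$ such that neither $x$ nor $M(\omega)x$ has a zero entry. By (11), $\det M(\xi)\det M(-\omega-\xi)$ has a finite nonzero limit. Now let $x$ vary. The polynomials $\prod_mx_m$ and $\prod_m(M(\omega)x)_m$ are proportional. By unique factorization, $M(\omega)$ has exactly one nonzero entry in each row and column.

Each entry of $M$ is identically zero or has isolated zeros. So the permutation does not depend on $\omega$. After relabeling, $M=\mathrm{diag}(\chi_1,\dots,\chi_K)$.

**Step 3: the diagonal entries.** Fix $m$, and write $\chi=\chi_m$ and $\kappa=w_m/w'_m$. Evaluating (12) at $e_m,e_m,e_m$ gives
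$$\Pi(\omega,\xi):=\chi(\omega)\chi(\xi)\chi(-\omega-\xi)\to\kappa .$$
Hence, whenever $a,b,a+b\notin\mathcal E$,
$$\frac{\chi(a)\chi(b)}{\chi(a+b)}\,|\chi(a+\xi)|^2=\frac{\Pi(a,\xi)\,\Pi(b,a+\xi)}{\Pi(a+b,\xi)}\longrightarrow\kappa. \tag{13}$$
So $|\chi|$ has a limit $c\in(0,\infty)$ at $+\infty$, and $\chi(a)\chi(b)=\kappa c^{-2}\chi(a+b)$. Differentiating shows that the logarithmic derivative of $\chi$ is constant. By analytic continuation, $\chi(\omega)=\kappa c^{-2}e^{\lambda\omega}$ for some $\lambda\in\mathbb C$. Since $|\chi|\to c$, the number $\lambda$ is imaginary and $\kappa=c^3$. We have proved that
$$M(\omega)=\mathrm{diag}(c_me^{-\mathrm i\tau_m\omega}),\qquad c_m>0,\qquad c_m^3w'_m=w_m .$$

**Step 4: the kernels.** The right side of (12) is now the form (4) with weights $w$ and with $\tilde F=M^{-1}F'M$ in place of $F$. Lemma A.3 gives $\tilde F=F$, which is the first relation in (3). The second is $c_m^3w'_m=w_m$. Substituting $R'=MRM^{-1}$ and $\Lambda'_k=c_k^{3/2}\Lambda_k$ into $A'=MA$ gives $\hat D'MR=\hat DR\,\mathrm{diag}(\sqrt{c_k})$, which is the third.

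Conversely, (3) implies $A'=MA$ and (12), hence $b^{(3)}=b'^{(3)}$. This proves (i).

**Step 5: the scales.** Under the hypothesis of (ii), Lemma A.2 gives $b^{(r)}=b'^{(r)}$ for $r=2$ or $r=4$. By (3), $\hat D'^*=J\hat D^*$, where
$$J(\omega)=\mathrm{diag}\big(c_m^{-1/2}e^{-\mathrm i\tau_m\omega}\big)+o(1)\qquad\text{as }|\omega|\to\infty .$$
By surjectivity of $\hat D^*$ and continuity,
$$B^{(r)}_{\boldsymbol\omega}[e_m,\dots,e_m]=B'^{(r)}_{\boldsymbol\omega}[J(\omega_1)e_m,\dots,J(\omega_r)e_m].$$
Take $\boldsymbol\omega=\xi(1,-1)$ or $\boldsymbol\omega=\xi(1,1,1,-3)$, and let $\xi\to\infty$. Lemma A.1 gives $\Lambda_m=c_m^{-r/2}\Lambda'_m=c_m^{(3-r)/2}\Lambda_m$. Thus $c_m=1$, and (3) reduces to (2). ∎

### A.3 Proof of Theorem 2.2

**Lemma A.4.** *Uniformly over $\mathcal M$, $\mathbb E\|\widehat{\mathbf m}-\mathbf m_L(\theta)\|^2\le C_L\sigma^6/T$.*

*Proof.* Let $X^{(j)}$ be the filtered signal of a cluster with a type-$j$ immigrant at time 0, and let $\nu_j$ be the size of that cluster. The cumulant formula for Poisson sums gives
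$$\mathrm{cum}(V_{n_1,p_1},\dots,V_{n_r,p_r})=\sum_j\mu_j\int\mathbb E\prod_{l=1}^rX^{(j)}_{p_l}(n_l\Delta-s)\,ds .$$
Both $\int|X^{(j)}|$ and $\sup_s\sum_n|X^{(j)}(n\Delta-s)|$ are at most $C\nu_j$. The moments of $\nu_j$ are polynomials in the entries of $R(0)$, so they are bounded on $\mathcal M$. Hence, for $2\le r\le6$, the cumulants of $V$ are absolutely summable in $n_2,\dots,n_r$, uniformly on $\mathcal M$. For $Y$ the corresponding sums are at most $C\sigma^2$.

Expand the covariance of two triple products, based at $n$ and $n'$, in cumulants. It is a sum over the partitions of the six factors in which some block meets both triples. Singleton blocks vanish, so there are at most three blocks. Sum one connecting block over $n'$, and bound each other block by $C\sigma^2$. The total is at most $C\sigma^6$. Averaging over $n$ gives the claim. The second moments are treated in the same way. ∎

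By definition of $\hat\theta$,
$$\|\mathbf m_L(\hat\theta)-\mathbf m_L(\theta)\|\le2\|\widehat{\mathbf m}-\mathbf m_L(\theta)\|. \tag{14}$$

**Parts (i) and (ii).** The set of pairs in $\mathcal M^2$ with $d_3\ge\varepsilon$ is compact, since $d_3$ is an infimum of continuous functions. By Theorem 2.1(i), it is covered by the increasing open sets $\{\mathbf m_L(\theta)\ne\mathbf m_L(\theta')\}$. So for some $L$, the quantity $\|\mathbf m_L(\theta)-\mathbf m_L(\theta')\|$ has a positive minimum on it. Part (i) follows from (14), Lemma A.4 and Markov's inequality. Part (ii) follows in the same way from Theorem 2.1(ii).

**Part (iii).** We need an infinitesimal version of Theorem 2.1.

**Lemma A.5.** *Assume (R3). If a directional derivative of all second- and third-order cumulants of $V$ vanishes, then $(\dot\mu,\dot\phi,\dot D)$ has the form excluded in (R2).*

*Proof.* By Lemma A.2, the derivatives of (6) and of $A^*S^{-1}A$ vanish. If $A(\omega)v=0$, differentiating (6) and using (11) gives $\dot A(\omega)v=0$. Thus, outside a discrete set, $\dot A=QA$ with $Q=\dot AA^*(AA^*)^{-1}$.

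Write $\Gamma_x$ for the matrix in (11). The derivative of (6) becomes
$$\dot\Gamma_x+\Gamma_{Q(\omega)x}+Q(\xi)^\top\Gamma_x+\Gamma_xQ(-\omega-\xi)=0, \tag{15}$$
and $\dot\Gamma_x\to\mathrm{diag}(\dot w_mx_m)$ as $\xi\to\infty$. For $x$ with no zero entry, multiply (15) by $\Gamma_x^{-1}$ and take the trace. The last two terms give a quantity independent of $x$. In the limit, $\sum_m(Q(\omega)x)_m/x_m$ is therefore independent of $x$. So $Q$ is diagonal.

Let $q=Q_{mm}$. By (15), $q(\omega)+q(\xi)+q(-\omega-\xi)\to-\dot w_m/w_m$. The additive version of (13) is
$$q(a)+q(b)-q(a+b)+2\,\mathrm{Re}\,q(a+\xi)\longrightarrow-\dot w_m/w_m .$$
So $\mathrm{Re}\,q$ has a finite limit, and $q(a)+q(b)-q(a+b)$ is a real constant $\gamma_m$. As in Step 3, it follows that $q(\omega)=\gamma_m-\mathrm i\tau_m\omega$ with $\tau_m$ real and $3\gamma_m=-\dot w_m/w_m=2\dot\Lambda_m/\Lambda_m$.

The derivative of the spectrum gives
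$$Q^*S^{-1}+S^{-1}Q-S^{-1}\dot SS^{-1}=0. \tag{16}$$
Its $(m,m)$ entry, as $\omega\to\infty$, yields $2\gamma_m=\dot\Lambda_m/\Lambda_m$. Hence $\gamma_m=0$, $\dot\Lambda=0$ and $Q^*=-Q$.

Put $E=\dot F+FQ-QF$. Its entries are the transforms of the distributions $\dot\phi_{ij}+(\tau_i-\tau_j)\partial_t\phi_{ij}$, which are supported in $[0,W]$. Since $S^{-1}=(I-F)^*\Lambda^{-1}(I-F)$, equation (16) becomes
$$\Lambda^{-1}ER+(\Lambda^{-1}ER)^*=0 .$$
The first term is the transform of a distribution supported in $[0,\infty)$, and the second of one supported in $(-\infty,0]$. Both distributions are thus supported at 0, and $ER$ is a polynomial. It is $o(|\omega|)$, so it is a constant matrix $E_0$. From $E=E_0(I-F)$ we get
$$\dot\phi_{ij}+(\tau_i-\tau_j)\partial_t\phi_{ij}-(E_0)_{ij}\,\delta_0\in L^1 .$$
If $\tau_i=\tau_j$, this forces $(E_0)_{ij}=0$. Otherwise $\phi_{ij}$ is absolutely continuous on $(0,\infty)$, hence on $\mathbb R$ by (R3), and again $(E_0)_{ij}=0$. So $E=0$, which is the claimed formula for $\dot\phi$.

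In particular $\dot F(0)=0$, and so $\dot\mu=0$. Finally, (16) gives $\dot S=QS+SQ^*$. Comparing this with $\dot A=QA$ shows that $\dot D$ has transform $-\hat DQ$, that is, $\dot D_k=\tau_k\partial_tD_k$. ∎

By (7), the map $\eta\mapsto\mathbf m_L(\theta(\eta))$ is $C^1$. By Lemma A.5, (R2), and compactness of the product of $\Theta$ with the unit sphere, its differential is uniformly injective on $\Theta$ for some $L$. Taylor's formula then gives $c>0$ with
$$\|\mathbf m_L(\theta(\eta))-\mathbf m_L(\theta(\eta'))\|\ge c\,|\eta-\eta'|$$
whenever $|\eta-\eta'|$ is below a fixed threshold. The remaining pairs form a compact set. By (R1) and Theorem 2.1(ii), the inequality extends to them after increasing $L$ and decreasing $c$. Combining it with (14) and Lemma A.4 proves (iii). ∎

### A.4 Proof of Theorem 2.3

The next lemma uses the standard moment-matching expansion for Gaussian mixtures (Bandeira et al., 2020; Wu & Yang, 2020), together with a truncation.

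**Lemma A.6.** *Let $U,U'$ be random vectors with the same first and second moments, and let $\mathbf w$ be an independent standard Gaussian vector. Then $H^2(U+\mathbf w,U'+\mathbf w)\le C_0\,\epsilon$, where $\epsilon=\mathbb E|U|^6+\mathbb E|U'|^6$ and $C_0$ is universal.*

*Proof.* We may assume $\epsilon\le1$. Let $\bar U=U\mathbf 1_{|U|\le1}$, and define $\bar U'$ likewise. Each truncation moves the law by at most $2\epsilon$ in $H^2$. Put $a=\mathbb E\bar U$, $U_0=\bar U-a$ and $U_0'=\bar U'-a$.

Let $p,p'$ be the densities of $U_0+\mathbf w$ and $U'_0+\mathbf w$ with respect to the standard Gaussian measure $\gamma$. By Jensen's inequality,
$$p(x)=\mathbb E\,e^{\langle U_0,x\rangle-|U_0|^2/2}\ge e^{-1/2}.$$
Using $\int e^{\langle u+u',x\rangle-|u|^2/2-|u'|^2/2}d\gamma(x)=e^{\langle u,u'\rangle}$, we obtain
$$H^2(U_0+\mathbf w,U_0'+\mathbf w)\le e^{1/2}\int(p-p')^2d\gamma=e^{1/2}\sum_{r\ge1}\frac{\|\mathbb EU_0^{\otimes r}-\mathbb EU_0'^{\otimes r}\|^2}{r!}.$$
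For $r=1,2$ the difference of moments comes only from the truncation, and its norm is at most $3\epsilon$. For $r\ge3$, note that $|U_0|,|U_0'|\le2$ and that both have third absolute moment at most $8\sqrt\epsilon$. The norm is then at most $2^{r+1}\sqrt\epsilon$. So the series is $O(\epsilon)$, and the triangle inequality for $H$ concludes the proof. ∎

**Splitting the signal.** For $j\in\mathbb Z$, let $V_{j,n}$ be the centered contribution to $V_n$ of the clusters whose immigrant arrives in $[j\Delta,(j+1)\Delta)$. These blocks are independent, and $V_n=\sum_jV_{j,n}$.

The number $\nu$ of events in a block has moments of all orders, and these events lie within $\Delta+W\nu$ of $j\Delta$. The filtered atoms are Schwartz functions. So the uncentered contribution is at most $C\nu(1+\nu)^2(1+|n-j|)^{-2}$, and
$$\|V_{j,n}\|_{L^6}\le C(1+|n-j|)^{-2}.$$

**Splitting the noise.** Let $a_k$ be proportional to $(1+|k|)^{-2}$, with $\sum_{k\in\mathbb Z}a_k=1$. Realize the noise as $Z_n=\sigma\sum_j\sqrt{a_{n-j}}\,\mathbf w_{j,n}$, with independent standard Gaussian vectors $\mathbf w_{j,n}$. Then
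$$Y_n=\sigma\sum_j\sqrt{a_{n-j}}\,(U_{j,n}+\mathbf w_{j,n}),\qquad U_{j,n}=\frac{V_{j,n}}{\sigma\sqrt{a_{n-j}}}.$$
Put $U_j=(U_{j,n})_{1\le n\le G}$ and $s_j=\sum_{n=1}^G(1+|n-j|)^{-2}$. Minkowski's inequality gives
$$\mathbb E|U_j|^6\le\Big(\sum_{n=1}^G\|U_{j,n}\|_{L^6}^2\Big)^3\le C\sigma^{-6}s_j^3 .$$

Let the $U'_j$ be independent centered Gaussian vectors with the same covariances as the $U_j$. Then $\mathbb E|U_j'|^6\le15(\mathbb E|U_j|^2)^3\le15\,\mathbb E|U_j|^6$. Replacing every $U_j$ by $U'_j$ produces the law $\mathcal N$. The squared Hellinger distance is subadditive over products and does not increase under measurable maps. By Lemma A.6,
$$H^2\big(\mathrm{Law}(Y_1,\dots,Y_G),\mathcal N\big)\le C\sigma^{-6}\sum_js_j^3\le C\sigma^{-6}G,$$
because $s_j\le C$ and $\sum_js_j\le CG$. This proves (5).

**The two testing problems.** In (ii), both signals have spectrum $\hat DS\hat D^*=\hat g\hat g^*$. So both recordings are within Hellinger distance $C\sqrt T/\sigma^3$ of the same Gaussian law.

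In (i), give each model a noise that is the sum of white noise of variance $\sigma^2/2$ and an independent Gaussian sequence with the covariance of the *other* model's signal $V$. These covariances are summable by the proof of Lemma A.4, so the noise has level at most $\sigma$ for large $\sigma$. Adding an independent sequence does not increase $H$. By (5), both recordings are again within $C\sqrt T/\sigma^3$ of a common Gaussian law.

In both cases the triangle inequality bounds the Hellinger distance between the two hypotheses, and hence their total variation distance, by $C'\sqrt T/\sigma^3$. The bound on the error probabilities follows. ∎
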